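\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\dH}{d_\mathrm{H}}
\newcommand{\dm}{d_\mathrm{m}}
\newcommand{\dM}{d_\mathrm{M}}
\newcommand{\AH}{A_\mathrm{H}}
\newcommand{\Am}{A_\mathrm{m}}
\newcommand{\AM}{A_\mathrm{M}}

\title{Fixed points of Boolean networks, signed digraphs, and random coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gadouleau, Richard and Riis proved that every signed digraph with $n$ vertices and minimum in-degree $\delta$ supports a Boolean network with at least $2^{\delta/2 - O(\sqrt{\delta \log n} + \log n)}$ fixed points. In this paper, we give a simpler proof of their bound, with slightly better constants. We build a network from a random set of states and estimate its expected number of fixed points; no guessing graph, Tur\'an bound or set of typical states is needed. For digraphs without loops, the same estimate contains their other bound in terms of in-degrees. We also include short proofs of their guessing graph theorem and of their coding-theoretic bounds. We finally show, by a separate argument, that $\delta/2$ can be replaced by the optimal $(1-o(1))\delta$ when $\delta/\log n$ tends to infinity.
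\end{abstract}

\section{Introduction} \label{sec:intro}

A Boolean network is a map $f : \{0,1\}^n \to \{0,1\}^n$. In applications such as gene regulation, one often knows only a signed digraph $D$, which records the variables that each $f_i$ may depend on and whether they activate or inhibit it. It is then natural to ask how many fixed points $f$ can have. The logarithm of the maximum is the guessing number $g(D,2)$, and $g(D,s)$ is its analogue over an alphabet of size $s$.

One line of work bounds this number in terms of the cycles of $D$, through feedback vertex sets \cite{Ara08, Ric09} or packings of cycles \cite{ARS17}. Another comes from network coding \cite{Rii07}. There, for unsigned digraphs, Gadouleau and Riis \cite{GR11} identified the largest sets of fixed points with the largest independent sets of an auxiliary graph, the guessing graph.

Gadouleau, Richard and Riis \cite{GRR15} extended the second approach to signed digraphs. They prove five theorems, which we cite with the numbering of the arXiv version. Theorem 1 expresses $g(D,s)$ through the guessing graph, Theorems 2 and 3 bound $g(D,2)$ from below in terms of in-degrees, and Theorems 4 and 5 compare $g(D,s)$ with the sizes of error-correcting codes. The one that takes the most work is Theorem 3: if $D$ has minimum in-degree $\delta \ge \ln(4n)/2$, then
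\begin{equation} \label{eq:GRR}
	g(D,2) \ge \frac{\delta}{2} - \sqrt{\frac{\delta \ln(4n)}{2}} - \log_2 n - 1.
\end{equation}
Their proof, the only one we know of, determines the edges of the guessing graph and reduces the problem to its independence number. It then isolates a large set of typical states by Hoeffding's inequality, bounds the degrees in that set, and applies Tur\'an's theorem. Their Theorem 2 comes from a separate count of edges.

In this paper, we replace these steps by one expectation. The starting point is that there is no need to find an independent set. An \emph{arbitrary} set $Z$ of states defines a network $f^Z$ on $D$, and if $Z$ is random and of suitable density, then on average $f^Z$ fixes at least half of $Z$. This gives Theorem \ref{th:random}, a bound for loopless digraphs with a free parameter $p \in (0,1]$. Taking $p=1$ yields the loopless case of \cite[Theorem 2]{GRR15}. Another value of $p$ yields \eqref{eq:GRR} for all signed digraphs, with or without loops (Theorem \ref{th:main}). The complete proof of \eqref{eq:GRR} consists of Lemma \ref{lem:fZ} and these two theorems, and it uses no outside result.

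The ingredients have known sources. The formula for $f^Z$ is essentially the order dual of the one applied to independent sets in the proof of \cite[Theorem 1]{GRR15}; it is the usual least monotone extension of a partially defined function (see \cite{BIM97} for such extensions). Sampling and then discarding the bad elements is the alteration method \cite{AS16}. Raising a union bound to a power $p$ in order to avoid typical sequences is Gallager's device \cite{Gal65}. Our contribution is to combine them in this setting. We also prove the remaining theorems of \cite{GRR15}, so that all five are covered, apart from one single-vertex digraph for which their Theorem 2 fails. For their Theorems 1, 4 and 5, and for loops in their Theorem 2, we only condense the existing arguments.

The paper has three further sections. Section \ref{sec:networks} introduces $f^Z$ and proves the bounds in terms of in-degrees. Section \ref{sec:codes} treats the bounds from error-correcting codes. Section \ref{sec:comparison} compares the lower bounds and determines the optimal coefficient of $\delta$ when $\delta/\log n \to \infty$.

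\section{Networks built from sets of states} \label{sec:networks}

\subsection{Signed digraphs and networks} \label{sec:definitions}

We write $[a] = \{0,\dots,a-1\}$. A {\bf signed digraph} $D$ has vertex set $[n]$, and each of its arcs $(j,i)$ carries a sign $\lambda(j,i) \in \{-1,0,1\}$; loops are allowed. The in-neighbourhood $N(i)$ of $i$ splits according to the signs into $N^-(i)$, $N^0(i)$ and $N^+(i)$, of sizes $d_i^-$, $d_i^0$ and $d_i^+$. Let $d_i^\pm = d_i^+ + d_i^-$, and let $\delta$, $\delta^0$ and $\delta^\pm$ be the minima over $i$ of $|N(i)|$, $d_i^0$ and $d_i^\pm$, respectively.

For $s \ge 2$, the elements of $[s]^n$ are called states. A map $f : [s]^n \to [s]^n$ is a {\bf network on $D$} if each $f_i$ depends only on the variables $x_j$ with $j \in N(i)$, is non-decreasing in $x_j$ for $j \in N^+(i)$, and is non-increasing in $x_j$ for $j \in N^-(i)$. These networks form the set $F(D,s)$, and the {\bf guessing number} is
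$$
	g(D,s) = \log_s \max_{f \in F(D,s)} |\Fix(f)|,
$$
where $\Fix(f)$ is the set of fixed points of $f$. Constant maps show that $g(D,s) \ge 0$. Deleting an arc, or changing a zero sign into a positive one, cannot increase $g(D,s)$.

Following \cite{GRR15}, we use the reflexive and transitive relations
$$
	y \le_i x \quad\iff\quad y_j = x_j \text{ on } N^0(i), \quad y_j \le x_j \text{ on } N^+(i), \quad y_j \ge x_j \text{ on } N^-(i).
$$
The conditions defining a network say exactly that $y \le_i x$ implies $f_i(y) \le f_i(x)$ whenever $x$ and $y$ differ in one coordinate. Changing the coordinates one at a time, we see that $f \in F(D,s)$ if and only if this implication holds for all $i$, $x$ and $y$.

\subsection{Construction and general results} \label{sec:construction}

Say that $y$ {\bf blocks} $x$ (at $i$) if $y \le_i x$ and $y_i > x_i$. For any set $Z \subseteq [s]^n$, define $f^Z : [s]^n \to [s]^n$ by
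$$
	f^Z_i(x) = \max\{z_i : z \in Z,\ z \le_i x\}, \qquad \text{where } \max \emptyset = 0.
$$

\begin{lemma} \label{lem:fZ}
The map $f^Z$ is a network on $D$, and it fixes every $x \in Z$ which is not blocked by a member of $Z$.
\end{lemma}

\begin{proof}
By transitivity, $y \le_i x$ implies $f^Z_i(y) \le f^Z_i(x)$. If $x \in Z$, then $z = x$ takes part in the maximum, so $f_i^Z(x) = x_i$ unless some $z \in Z$ blocks $x$ at $i$.
\end{proof}

The {\bf guessing graph} $\G(D,s)$ has the states as vertices, two of them being adjacent if no network on $D$ fixes both. Let $\alpha$ denote the independence number. The next result follows at once from the lemma, although our proof of \eqref{eq:GRR} does not use it.

\begin{theorem}[{\cite[Proposition 1 and Theorem 1]{GRR15}}] \label{th:alpha}
Two distinct states are adjacent in $\G(D,s)$ if and only if one blocks the other. Every independent set $Z$ is contained in $\Fix(f^Z)$, and $g(D,s) = \log_s \alpha(\G(D,s))$.
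\end{theorem}

\begin{proof}
If $f \in F(D,s)$ fixes $x$ and $y$, then $y \le_i x$ implies $y_i = f_i(y) \le f_i(x) = x_i$, so neither state blocks the other. Conversely, if neither blocks the other, then $f^{\{x,y\}}$ fixes both. Lemma \ref{lem:fZ} now shows that $f^Z$ fixes every independent set $Z$ pointwise, while $\Fix(f)$ is independent by definition.
\end{proof}

\subsection{Bounds on the number of fixed points based on random sets} \label{sec:random}

We now take $s=2$ and choose $Z$ at random.

\begin{theorem} \label{th:random}
Let $D$ be a signed digraph without loops, let $0 < p \le 1$, and set
$$
	c = \frac{1 + 2^{-p}}{2}, \qquad S = \sum_{i \in [n]} 2^{-p d_i^0}\, c^{\,d_i^\pm}.
$$
Then some Boolean network on $D$ has at least $K = S^{-1/p}$ fixed points.
\end{theorem}

\begin{proof}
Put each state in $Z$ independently with probability $\rho = K/2^{n-1}$. We have $\rho \le 1$, because $c \ge 2^{-p}$ gives $S \ge 2^{-p(n-1)}$.

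The condition $y \le_i x$ forces $y_j = x_j$ when $j \in N^0(i)$, when $j \in N^+(i)$ and $x_j = 0$, and when $j \in N^-(i)$ and $x_j = 1$. It leaves the other coordinates of $y$ free. Let $u_i(x)$ be the number of forced coordinates. Since $i \notin N(i)$, exactly $(1-x_i)2^{n-1-u_i(x)}$ states block $x$ at $i$, and $x$ is not one of them. The union bound and the inequality $\min\{1,a\} \le a^p$ give
\begin{equation} \label{eq:blocked}
	\Pr(\text{a member of $Z$ blocks $x$ at $i$} \mid x \in Z) \le (1-x_i) \min\{1, K 2^{-u_i(x)}\} \le K^p (1-x_i) 2^{-p u_i(x)}.
\end{equation}
The average of $(1-x_i)2^{-p u_i(x)}$ over all states $x$ is a product over the coordinates: $i$ contributes $1/2$, each $j \in N^0(i)$ contributes $2^{-p}$, and each other in-neighbour contributes $c$. Hence the right side of \eqref{eq:blocked}, summed over $i$, has average $K^p S/2 = 1/2$. By Lemma \ref{lem:fZ},
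$$
	\mathbb{E}\, |\Fix(f^Z)| \ge \rho\, 2^n \left(1 - \frac{1}{2}\right) = K. \qedhere
$$
\end{proof}

The bound \eqref{eq:GRR} is now a matter of choosing $p$.

\begin{theorem} \label{th:main}
Every signed digraph $D$ on $n$ vertices with minimum in-degree $\delta$ satisfies
$$
	g(D,2) \ge \frac{\delta}{2} - \sqrt{\frac{\delta \ln n}{2}} - \log_2 n - \frac{1}{2}.
$$
In particular, \eqref{eq:GRR} holds.
\end{theorem}

\begin{proof}
If $n = 1$ or $\delta = 0$, the right side is at most $0$. Otherwise, delete the loops, which leaves all in-degrees at least $\delta - 1$, and apply Theorem \ref{th:random} with $p = \theta/\ln 2$, where
$$
	\frac{1}{\theta} = \frac{1}{\ln 2} + \sqrt{\frac{\delta}{8 \ln n}}.
$$
As $2^{-p} \le c \le 1$, we have $S \le n c^{\delta-1}$. Comparing Taylor coefficients shows that $\cosh t \le e^{t^2/2}$, so $c = e^{-\theta/2} \cosh(\theta/2) \le e^{-\theta/2 + \theta^2/8}$. Therefore
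$$
	g(D,2) \ge -\frac{\ln S}{\theta} \ge \frac{\delta - 1}{2} - \frac{\delta\theta}{8} - \frac{\ln n}{\theta}.
$$
Finally, $\delta\theta/8 \le \sqrt{(\delta \ln n)/8}$ and $(\ln n)/\theta = \log_2 n + \sqrt{(\delta \ln n)/8}$.
\end{proof}

The coefficient $1/2$ has a simple meaning. Each positive or negative arc into $i$ forces a coordinate with probability $1/2$, so it behaves like one use of a channel that erases half of the symbols. Indeed, $-\log_2 c$ is Gallager's function \cite{Gal65} for this channel, whose capacity is $1/2$. The value $\log_2 (4/3)$ of that function at $p=1$ is the constant of the next bound.

\begin{corollary}[{\cite[Theorem 2]{GRR15}}] \label{cor:p=1}
Unless $D$ is a single vertex with a negative loop,
$$
	g(D,2) \ge \delta^0 + \delta^\pm \log_2 \frac{4}{3} - \log_2 n.
$$
\end{corollary}

\begin{proof}
For $D$ without loops, take $p=1$ in Theorem \ref{th:random}.

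To count loops in the in-degrees without any loss, we fall back on Tur\'an's bound, as in \cite{GRR15}. It states that a graph has an independent set of size at least $1/\pi$, where $\pi$ is the probability that two independent uniform vertices are equal or adjacent (see \cite{AS16}). Let $q_i = 2^{-d_i^0}(3/4)^{d_i^\pm}$, and let $\pi_i$ be the probability that one of two independent uniform states blocks the other at $i$. If $i$ has a non-negative loop, then $\pi_i = 0$, and if it has no loop, then $\pi_i = q_i/2$; in both cases $q_i - \pi_i \ge 2^{-n}$. If $i$ has a negative loop, then $\pi_i = 2q_i/3$ and $q_i - \pi_i \ge 2^{-n-1}$. Outside the excluded case, we thus have
$$
	\pi \le 2^{-n} + \sum_i \pi_i \le \sum_i q_i \le n 2^{-\delta^0}(3/4)^{\delta^\pm}
$$
for the guessing graph, and Theorem \ref{th:alpha} concludes.
\end{proof}

The exception, which is not stated in the arXiv version of \cite{GRR15}, is necessary: a single vertex with a negative loop has $g(D,2) = 0$ and $\delta^\pm = 1$.

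\section{Error-correcting codes and sets of fixed points} \label{sec:codes}

\subsection{Distances} \label{sec:distances}

For two states $x$ and $y$, let $L(x,y)$ count the coordinates $j$ with $x_j < y_j$. The sum, the maximum and the minimum of $L(x,y)$ and $L(y,x)$ are denoted by $\dH(x,y)$, $\dM(x,y)$ and $\dm(x,y)$, respectively. Let $\AH(n,d,s)$, $\AM(n,d,s)$ and $\Am(n,d,s)$ be the largest sizes of a subset of $[s]^n$ whose distinct members are at distance at least $d$ in the corresponding sense. Let $\gamma^+$ be the least length of a cycle of $D$ whose signs have a non-negative product, with $\gamma^+ = \infty$ if there is none.

\subsection{Upper and lower bounds} \label{sec:code_bounds}

The upper bounds come from the classical argument that finds a non-negative cycle on which two given fixed points differ; see \cite[Theorem 3]{Ara08} and \cite[Proposition 2]{GRR15}.

\begin{theorem}[{\cite[Theorem 4]{GRR15}}] \label{th:upper}
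Distinct fixed points $x,y$ of a network on $D$ satisfy $\dH(x,y) \ge \gamma^+$, so $g(D,s) \le \log_s \AH(n,\gamma^+,s)$. If all arcs are positive, then $g(D,s) \le \log_s \AM(n,\gamma^+,s)$. If all arcs are negative, then $g(D,s) \le \log_s \Am(n,\gamma^+/2,s)$.
\end{theorem}

\begin{proof}
Let $\sigma_j \in \{-1,0,1\}$ be the sign of $x_j - y_j$. Neither state blocks the other, so $\sigma_i = 1$ implies $x \not\le_i y$, and $\sigma_i = -1$ implies $y \not\le_i x$. In both cases, $i$ has an in-neighbour $j$ with $\sigma_j \ne 0$ and $\lambda(j,i) \in \{0, \sigma_j \sigma_i\}$. Following such arcs backwards, we reach a cycle $C$ on which $\sigma$ does not vanish. The product of its signs is $0$ or $\prod_{i \in C} \sigma_i^2 = 1$, whence $\dH(x,y) \ge |C| \ge \gamma^+$. If all arcs are positive, then $\sigma$ is constant on $C$ and $\dM(x,y) \ge |C|$. If all arcs are negative, then $\sigma$ alternates on $C$ and $\dm(x,y) \ge |C|/2$.
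\end{proof}

\begin{theorem}[{\cite[Theorem 5]{GRR15}}] \label{th:lower}
Let
$$
	\phi = \max_{i \in [n]} \min \left\{ \frac{n - d_i^0 + 1}{2},\ n - d_i^0 - d_i^+ + 1,\ n - d_i^0 - d_i^- + 1 \right\}.
$$
If $\dm(x,y) \ge \phi$ for all distinct $x,y \in Z$, then $Z \subseteq \Fix(f^Z)$. Hence $g(D,s) \ge \log_s \Am(n,\phi,s)$. In particular, $2^{g(D,2)}$ is at least the size of any binary constant-weight code of length $n$ and minimum Hamming distance at least $2\phi$.
\end{theorem}

\begin{proof}
If $y \le_i x$, then the definition of $\le_i$ gives
$$
	2\dm(x,y) \le \dH(x,y) \le n - d_i^0, \qquad L(x,y) \le n - d_i^0 - d_i^+, \qquad L(y,x) \le n - d_i^0 - d_i^-,
$$
and so $\dm(x,y) < \phi$. Thus no member of $Z$ blocks another, and Lemma \ref{lem:fZ} applies. For the last claim, note that $\dH = 2\dm$ on binary words of equal weight.
\end{proof}

\section{Comparison of the lower bounds} \label{sec:comparison}

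When $\delta/\log n \to \infty$, Corollary \ref{cor:p=1} gives about $0.415\,\delta$ for a digraph with no zero sign, and Theorem \ref{th:main} gives about $\delta/2$. Neither coefficient is the right one. To see this, we return to the typical states of \cite{GRR15} and add one observation: two typical states that are comparable under $\le_i$ almost coincide on $N(i)$. Nothing above depends on this section. Let $H$ be the binary entropy function.

\begin{proposition} \label{prop:optimal}
If $D$ is a signed digraph with $\delta \ge 8 \ln(4n)$, and $\eta = \sqrt{2\ln(4n)/\delta}$, then
$$
	g(D,2) \ge \big(1 - H(\eta)\big) \delta - \log_2 n - 1.
$$
\end{proposition}

\begin{proof}
We may assume that every in-degree equals $\delta$ and that no sign is zero. Let $w_i(x)$ count the $j \in N^+(i)$ with $x_j = 1$ and the $j \in N^-(i)$ with $x_j = 0$. Let $T$ be the set of states with $|w_i(x) - \delta/2| \le \eta\delta/2$ for all $i$. For uniform $x$, the variable $w_i(x)$ is a sum of $\delta$ independent fair bits. By Hoeffding's inequality \cite{Hoe63}, the $i$-th condition thus fails with probability at most $2e^{-\eta^2\delta/2} = 1/(2n)$, so $|T| \ge 2^{n-1}$.

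If $x,y \in T$ and $y \le_i x$, then $x$ and $y$ differ in exactly $w_i(x) - w_i(y) \le \eta\delta$ positions of $N(i)$. Let $Z$ be a maximal subset of $T$ in which no state blocks another. Every state of $T$ then differs from some $z \in Z$ in at most $\eta\delta$ positions of some $N(i)$. Since $\eta \le 1/2$, we have $\sum_{k \le \eta\delta} \binom{\delta}{k} \le 2^{\delta H(\eta)}$ \cite[Chapter 10]{MS77}, and therefore
$$
	2^{n-1} \le |Z| \, n \, 2^{n - \delta + \delta H(\eta)}.
$$
By Lemma \ref{lem:fZ}, $f^Z$ fixes every member of $Z$.
\end{proof}

If all vertices have the same $\delta$ in-neighbours, then a Boolean network on $D$ takes at most $2^\delta$ values, so $g(D,2) \le \delta$. Hence, as $\delta/\log n \to \infty$, the least binary guessing number of a signed digraph with $n$ vertices and minimum in-degree $\delta$ is $(1-o(1))\delta$.

In particular, along a sequence of signed digraphs with $n \to \infty$, $\delta/n \to \bar\delta$ and $g(D,2)/n \to \bar g$, we have $\bar g \ge \bar\delta$. This implies both explicit asymptotic lower bounds obtained for positive digraphs in \cite[Section 5]{GRR15}, namely $\bar g \ge \bar\delta/2$ and, for $\bar\delta \ge 3/4$, $\bar g \ge 1 - H(2(1-\bar\delta))$. For the second, note that $H(2a) \ge 4a$ for $0 \le a \le 1/4$, by concavity.

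\end{document}
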